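# The spherical perceptron with bi-orthogonally invariant disorder: a proof by random slicing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a shorter proof of OpenAI's variational formula for the limiting pressure of the spherical perceptron with a bi-orthogonally invariant matrix. The formula and its hypotheses are unchanged: the activation is bounded and continuous, and the singular values have a compactly supported limiting law and no outliers. The main new step bounds the effect of restricting the spins to a random hyperplane by the effect of one extra pattern with a quadratic potential. The value of that pattern is minus the entropy in the formula. This replaces the cavity computation for new spin coordinates.

## 1 Introduction

For a real $M\times N$ matrix $A$ and $f\in C_b(\mathbb R)$, the pressure of the spherical perceptron is
$$
F_N(A,f)=\frac1N\log\int\exp\Big\{\sum_{r\le M}f((Ax)_r)\Big\}\,d\sigma_N(x),
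$$
where $\sigma_N$ is the uniform law on $\{|x|^2=N\}$. We consider random matrices whose law is unchanged by orthogonal multiplication on either side, with $M$ proportional to $N$.

The model with independent patterns goes back to Gardner [8], whose formula for nonnegative margins was proved by Shcherbina and Tirozzi [25]. Predictions with broken replica symmetry appear in [10, 14]. For Gaussian patterns and bounded continuous $f$, the limit was identified in [18]; Chen and Mourrat [6, Section 1.2] survey related recent work. Kabashima [12] and Shinzato and Kabashima [26] studied prescribed singular spectra by the replica method. OpenAI [17] proved a variational formula for that setting, assuming a compact limiting spectrum without outliers. We reprove this theorem.

The proof in [17] reduces the problem to a Gaussian perceptron on Stiefel manifolds. Its hardest part is the lower bound for that model. It adds spin coordinates, identifies the field acting on them, and expands the enlarged partition function on a thick shell. It then matches the resulting overlaps with those of a canonical Gaussian problem, which needs its own duality theory. For spherical spin glasses with Gaussian Hamiltonians, the recent proofs in [3, 5] rest on a critical-point representation and convexity of the cascade transform.

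We remove coordinates instead of adding them. The model in dimension $n-1$ is the model in dimension $n$ restricted to a random hyperplane. Resampling a small part of the normal vector turns this restriction into one more pattern, with a quadratic potential. By Jensen's inequality, averaging over the resampled part can only increase the expected log partition function. A Gaussian integral shows that the value of the new pattern is minus the entropy. Thus both terms of the variational functional come from adding patterns to the *same* Gibbs measure, and there are no overlap paths to match. To our knowledge this argument is new, although the telescoping around it is that of Aizenman, Sims and Starr [1].

Three further changes shorten the proof.

- The upper bound uses one explicit multiplier and the inequality $\log\det T\le\operatorname{tr}(T-I)$. Canonical duality and convexity of the entropy are not needed.
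- One perturbation lemma serves both bounds. It involves only the spins, so the published synchronization theorem applies as it stands. Potentials with quadratic tails are allowed from the start.
- In the Haar reduction, a rotation of two coordinates gives a fourth-moment bound. This replaces a union bound over exponentially many rotations. An exchange between two blocks replaces the allocation argument.

The rest of the design is due to [17]. This includes the formula, the projection witnesses, the shell comparison by random subspaces, the monotonicity of the one-pattern value, the use of semiconcavity, and the passages to full dimension and to general spectra. Our upper bound follows that paper's adaptation of Mourrat's contact-point method [15, 16]. No result of [17] is assumed. The spin glass inputs are the invariance of Ruelle cascades and Panchenko's synchronization theorem, both stated in Section 3. We do not treat the extensions in [17, Appendix A].

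Section 2 states the results. Sections 3–7 solve the Gaussian model, with the slicing argument in Section 6. Section 8 treats Haar subspaces, and Section 9 proves the main theorem.

## 2 The variational formula

Matrices are compared in the Loewner order. Limits are taken along any sequence of dimensions with $M\to\infty$ and $n_j/M\to p_j>0$ for $1\le j\le h$. We write $|p|=\sum_jp_j$. A bar denotes an average over the $M$ rows, as in $\bar f(y)=M^{-1}\sum_rf(y_r)$.

### 2.1 The angular and spherical theorems

Take a Haar family of mutually orthogonal subspaces $E_1,\dots,E_h\subset\mathbb R^M$ of dimensions $n_j$. For $a\in[0,\infty)^h$, put $s_a=\sum_ja_j$ and
$$
P_M(a)=\frac1M\log\int e^{M\bar f(y_1+\dots+y_h)}\prod_jd\sigma_{E_j,Ma_j}(y_j),
$$
where $\sigma_{E,R}$ is the uniform law on $\{y\in E:|y|^2=R\}$.

**Theorem 2.1 (Angular formula).** Let $f\in C_b(\mathbb R)$ and $|p|\le1$. Then $P_M$ converges in probability, uniformly on compact sets, to a deterministic continuous function $P^f_p$. If $|p|<1$ and all $a_j>0$, the successive limits in (2.7) exist and (2.7) holds for every $\kappa>\sqrt{s_a}/(1-\sqrt{|p|})$. If $|p|=1$, then $P_p^f(a)=\lim_{\eta\downarrow0}P^f_{(1-\eta)p}(a)$.

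Let $s_{N,1},\dots,s_{N,r_N}$ be the singular values of $A_N$, zeros included, where $r_N=\min(M,N)$. An *$\varepsilon$-approximation* moves each of them by at most $\varepsilon+o(1)$ to one of finitely many values $s_1,\dots,s_h>0$, with multiplicities satisfying $n_j/M\to p_j>0$. Given one, put $v_j=\alpha p_j$. If $\alpha<1$, add an index $0$ with $v_0=1-\alpha$. The value of the approximation is
$$
\sup_{\rho_i>0,\ \sum_i\rho_i=1}\Big\{\frac12\sum_iv_i\log\frac{\rho_i}{v_i}+\alpha P^f_p\big((s_j^2\rho_j/\alpha)_{1\le j\le h}\big)\Big\}.\tag{2.1}
$$

**Theorem 2.2.** Let $\alpha>0$, $M=\lfloor\alpha N\rfloor$ and $f\in C_b(\mathbb R)$. Let $A_N$ be bi-orthogonally invariant, and let $\nu$ be a deterministic compactly supported probability measure on $[0,\infty)$. Assume that, in probability,
$$
\frac1{r_N}\sum_r\delta_{s_{N,r}}\Rightarrow\nu,\qquad\max_r\operatorname{dist}(s_{N,r},\operatorname{supp}\nu)\to0.\tag{2.2}
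$$
Then $F_N(A_N,f)$ converges in probability and in mean to a constant $F_{\alpha,\nu}(f)$. There are $\varepsilon$-approximations for every $\varepsilon>0$, and for any choice of them (2.1) tends to $F_{\alpha,\nu}(f)$ as $\varepsilon\downarrow0$.

### 2.2 The Stiefel model

Fix $0<\theta<1$ and integers $d_j\ge1$, and put $\bar d=\sum_jd_j$. Here $|p|$ is unrestricted. A *frame* is a matrix $X=\operatorname{diag}(X_1,\dots,X_h)$ with $X_j\in\mathbb R^{n_j\times d_j}$ and $X_j^TX_j=I$. Let $\mu$ be the uniform law on frames. Write $x$ for the list of first columns of the $X_j$, $\mu_{\rm out}$ for its law, and $\mu_{\rm in}(\cdot\mid x)$ for the conditional law of $X$. Set
$$
Z(H)=\Big[\int\Big(\int e^{H}d\mu_{\rm in}\Big)^\theta d\mu_{\rm out}\Big]^{1/\theta}.
$$
A *pattern* is a standard Gaussian vector $g$, and its field is $\xi=X^Tg\in\mathbb R^{\bar d}$. The fields of independent patterns are written $\xi_1,\xi_2,\dots$. A potential $D$ is *admissible* if it is continuous and $-C(1+|z|^2)\le D(z)\le C$ for some $C$.

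### 2.3 Paths and entropy

A *path* is a nondecreasing right-continuous map $q=\operatorname{diag}(q_1,\dots,q_h)$ on $[0,1)$, with $d_j\times d_j$ blocks and $0\preceq q\preceq I$. It is *pinned* if $q_j(u)e_1=e_1$ for all $j$ and all $u\ge\theta$.

A *grid* is a sequence $0=\zeta_0<\dots<\zeta_k=1$ with $\zeta_m=\theta$ for some $m$. Put $w_i=\zeta_{i+1}-\zeta_i$. The index $i$ refers to levels of the grid and $j$ to blocks. A step path takes the value $q_i$ on $[\zeta_i,\zeta_{i+1})$. We set $q_{-1}=0$, $q_k=I$ and $\Delta q_i=q_i-q_{i-1}$.

Consider one block of a pinned step path, and drop $j$. Let $F_i$ be $\mathbb R^d$ for $i<m$, $e_1^\perp$ for $m\le i<k$, and $\{0\}$ for $i=k$. Write $\det_i$ for the determinant of the compression to $F_i$, equal to $1$ if $F_i=\{0\}$. The matrix
$$
K_i=\sum_{r>i}\zeta_r\Delta q_r
$$
is supported on $F_i$. The path is *eligible* if $K_i\succ0$ on $F_i$ for all $i$, in every block. The entropy of a block is then given by
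$$
2S_\theta(q)=\operatorname{tr}(K_0^{-1}q_0)+\sum_{i=1}^k\frac1{\zeta_i}\log\frac{\det_{i-1}K_{i-1}}{\det_iK_i}-\frac{\log\theta}\theta.\tag{2.3}
$$
The least pinned path is $q^0=e_1e_1^T\mathbf 1_{[\theta,1)}$. Its matrices $K_i^0$ equal $\Theta:=\operatorname{diag}(\theta,1,\dots,1)$ for $i<m$, and the identity on $F_i$ for $i\ge m$. Hence the last term of (2.3) is the normalization written with $\det K_i^0$ in [17, (2.7)].

For any step path and admissible $D$, take independent $z_i\sim N(0,\Delta q_i)$ in $\mathbb R^{\bar d}$ and define
$$
U_k=D,\qquad U_{i-1}(z)=\frac1{\zeta_i}\log\mathbb Ee^{\zeta_iU_i(z+z_i)},\qquad V_D(q)=\mathbb EU_0(z_0).
$$
Refining the grid changes neither $S_\theta$ nor $V_D$. Put
$$
\mathcal G(D)=\mathcal G_{\theta,p}(D)=\inf_{q\text{ eligible}}\Big\{\sum_jp_jS_\theta(q_j)+V_D(q)\Big\}.\tag{2.4}
$$

### 2.4 The explicit angular formula

Let $|p|<1$ and all $a_j>0$. Order the blocks so that $a_j/p_j$ is nonincreasing, and set
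$$
H_p(a)=\frac12\sum_jp_j\log\frac{2\pi ea_j}{p_j},\qquad J_p=\frac12\int_0^{|p|}\log(1-u)\,du.
$$
Take $d_j=h-j+1$. Let $R_j$ be an upper triangular $d_j\times d_j$ matrix with positive diagonal and columns of norm at most $\kappa$. For $\xi$ with blocks $\xi^{(j)}\in\mathbb R^{d_j}$, define
$$
y=\sum_j(R_j^T\xi^{(j)})_1,\qquad u_i=\sum_{j\le i}(R_j^T\xi^{(j)})_{i-j+2}\quad(1\le i<h).
$$
Let $(\phi_\ell,c_\ell)$ run through the $h+1$ pairs
$$
(y^2,\,s_a),\qquad(-\min\{y^2,B\},\,-s_a),\qquad\Big((y-u_i)^2,\,\sum_{j>i}a_j\Big)\quad(1\le i<h).\tag{2.5}
$$
Define
$$
\begin{aligned}
\mathcal B(\kappa,\lambda,B,\theta)=\sup_R\Big[&\sum_jp_j\Big\{\log\Big(\kappa\sqrt{\tfrac{2\pi e}{p_j}}\Big)+\log\frac{R_{j,11}}\kappa+\theta\sum_{\ell=2}^{d_j}\log\frac{R_{j,\ell\ell}}\kappa\Big\}\\
&+\theta\min_{0\le t_\ell\le\lambda/\theta}\big\{t\cdot c+\mathcal G(f(y)/\theta-t\cdot\phi)\big\}\Big].
\end{aligned}\tag{2.6}
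$$
The formula in Theorem 2.1 is
$$
P_p^f(a)=J_p-H_p(a)+\lim_{\lambda\to\infty}\lim_{B\to\infty}\lim_{\theta\downarrow0}\mathcal B(\kappa,\lambda,B,\theta).\tag{2.7}
$$

## 3 The Gaussian theorem and its tools

**Theorem 3.1.** Let $D$ be admissible.

(a) $M^{-1}\log Z\big(\sum_{r\le M}D(\xi_r)\big)\to\mathcal G(D)$ in $L^2$.

(b) Let $\phi_\ell$ be finitely many functions with $-\phi_\ell$ admissible, and let $c_\ell\in\mathbb R$ and $\beta>0$. Then, in probability,
$$
\frac1M\log Z\Big(\sum_{r\le M}D(\xi_r)-M\beta\sum_\ell(\bar\phi_\ell-c_\ell)_+\Big)\to\min_{0\le t_\ell\le\beta}\{t\cdot c+\mathcal G(D-t\cdot\phi)\}.
$$

### 3.1 Cascades and synchronization

Given a grid, let $(v_\gamma)_{\gamma\in\mathbb N^{k-1}}$ be the weights of the Ruelle cascade [24] with exponents $\zeta_1,\dots,\zeta_{k-1}$. Write $\gamma\wedge\gamma'$ for the depth of the last common ancestor. Attach independent marks to the vertices, with laws depending only on depth.

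Let $U_{k-1}(\gamma)$ be a real function of the marks from the root to $\gamma$, with $\mathbb E[e^{U_{k-1}}\mid\text{root}]<\infty$. Put $U_{i-1}=\zeta_i^{-1}\log\mathbb E_ie^{\zeta_iU_i}$, where $\mathbb E_i$ integrates the mark at depth $i$. The following hold conditionally on the root mark; see [20, Section 2.3 and Theorem 4.4] and [23].

**(C1)** The variable $\log\sum_\gamma v_\gamma e^{U_{k-1}(\gamma)}-U_0$ is a difference of two copies of the logarithm of the unnormalized total mass. In particular, it has mean zero and variance bounded in terms of the grid.

**(C2)** Two leaves sampled with weights proportional to $v_\gamma e^{U_{k-1}(\gamma)}$ satisfy $\gamma^1\wedge\gamma^2=i$ with averaged probability $w_i$.

Mark each vertex at depth $m$ with a sample from $\mu_{\rm out}$, and let $x_\gamma$ be the sample above the leaf $\gamma$. Define
$$
\mathcal Z(H)=\sum_\gamma v_\gamma\int e^{H(X,\gamma)}\mu_{\rm in}(dX\mid x_\gamma),
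$$
with Gibbs average $\langle\cdot\rangle$. If $H$ does not depend on $\gamma$, then (C1) gives
$$
\mathbb E[\log\mathcal Z(H)\mid H]=\log Z(H).\tag{3.1}
$$

Replicas from a random measure on frames have the overlap array $Q^{ll'}=(X^l)^TX^{l'}$. The *cascade array* of a step path $q$ has diagonal blocks $I$ and off-diagonal blocks $q_{\gamma^l\wedge\gamma^{l'}}$, where the leaves are sampled from $(v_\gamma)$.

Let $\Gamma_1,\Gamma_2,\dots$ enumerate the finite products of the functions $Q\mapsto v^TQ^{\circ r}v$. Here $r\ge1$, the power is entrywise, and $v\in\mathbb Q^{\bar d}$ has $|v|_1\le1$. By the Schur product theorem, each $\Gamma_a(X^TX')$ is a covariance kernel on frames. Also $|\Gamma_a|\le1$.

**(S)** Let $Q$ be a limit in law of overlap arrays. Suppose that it satisfies the Ghirlanda–Guerra identities [9]
$$
\mathbb E[F\,\Gamma_a(Q^{1,r+1})]=\frac1r\,\mathbb EF\;\mathbb E\Gamma_a(Q^{12})+\frac1r\sum_{l=2}^r\mathbb E[F\,\Gamma_a(Q^{1l})]\tag{3.2}
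$$
for all $a$, all $r\ge2$, and all continuous functions $F$ of $(Q^{ll'})_{l,l'\le r}$. Then there is a path $\tilde q$ such that $Q^{12}$ has the law of $\tilde q$ at a uniform point. Moreover, $Q$ is a limit in law of the cascade arrays of step paths converging to $\tilde q$ in $L^1$. We then say that $Q$ *has path* $\tilde q$.

This is Panchenko's theorem [21, Theorem 3], [22, Theorem 4], which rests on ultrametricity [19]. It expresses $Q^{ll'}$ as a nondecreasing Lipschitz function of its trace. The array of traces is a limit of cascade arrays by [20, Theorems 2.13 and 2.17].

### 3.2 Fresh patterns

**Lemma 3.2.** Let $D,D_1,\dots,D_r$ be admissible. In (a) and (b), $\langle\cdot\rangle$ denotes a random probability measure on frames, and the patterns are independent of it.

(a) $\mathbb E\log^2\langle e^{D(\xi)}\rangle\le C$, where $C$ depends only on $\bar d$ and the admissibility constant.

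(b) $V_D$ extends to a bounded function on paths that is uniformly continuous in $L^1$. If the overlap arrays of a sequence of measures converge to an array with path $\tilde q$, then
$$
\mathbb E\log\big\langle e^{D_1(\xi_1)+\dots+D_r(\xi_r)}\big\rangle\to V_{D_1}(\tilde q)+\dots+V_{D_r}(\tilde q).
$$

(c) Let $q$ be a step path and $\tilde q$ a path. If $\int_{\zeta_i}^1(\tilde q-q)\succeq0$ at every grid point of $q$, then $V_D(\tilde q)\le V_D(q)$.

*Proof.* We treat two random measures for $\xi$ together. The first is the law of $X^Tg$ under $\langle\cdot\rangle$. The second, for a step path $q$, is the law of
$$
\xi=z_0+z_1(\gamma)+\dots+z_{k-1}(\gamma)+z_k.\tag{3.3}
$$
Here $\gamma$ is sampled from the cascade, the $z_i$ with $i<k$ are its marks, and $z_k$ is drawn anew for each sample. For this measure (C1) gives $\mathbb E\log\langle e^D\rangle=V_D(q)$. In both cases, given the overlap or cascade array $Q$, the replicas $\xi^l$ are centered Gaussian with covariance $Q$.

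Jensen's inequality gives $-C(1+\langle|\xi|^2\rangle)\le\log\langle e^D\rangle\le C$. This proves (a) for both measures. The same bound holds for the empirical average of $e^D$ over $T$ replicas, and that average differs from $\langle e^D\rangle$ by $O(T^{-1/2})$ in $L^2$. Truncating the logarithm therefore gives
$$
\mathbb E\log\langle e^D\rangle=\mathbb E\log\frac1T\sum_{l\le T}e^{D(\xi^l)}+o_T(1),
$$
uniformly over the measures. The expectation on the right is the mean of a fixed continuous function of $(Q^{ll'})_{l,l'\le T}$. Hence the left side is uniformly continuous in the law of $Q$.

Two step paths can be placed on one cascade, where the entries of their arrays differ in mean by $\|q-q'\|_{L^1}$. Together with (S), this proves (b) for $r=1$. For general $r$, apply the same argument in $\mathbb R^{r\bar d}$ with covariance $I_r\otimes Q$. The recursion is additive over the independent components.

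For (c), each quadratic form of $t\mapsto\int_t^1(\tilde q-q)$ is concave between grid points. The hypothesis therefore holds at every $t$. By averaging $\tilde q$ on finer grids and using (b), we may assume that both paths are step paths on one grid. By dominated convergence we may take $D\in C_c^\infty$.

Let $\mathbb E^*$ denote expectation under the successive kernels tilted by $e^{\zeta_i(U_i-U_{i-1})}$. Evaluating $U_i$ at $z_0+\dots+z_i$, put
$$
G_i=\mathbb E^*[\nabla U_i\nabla U_i^T],\qquad A_i=\mathbb E^*\nabla^2U_i+\zeta_iG_i.
$$
Differentiating $e^{\zeta_{i+1}U_i}=\mathbb Ee^{\zeta_{i+1}U_{i+1}}$ once shows that $\nabla U_i$ is a martingale. Thus $G_i\succeq G_{i-1}$, with $G_{-1}=0$. Differentiating twice gives $A_{i+1}=A_i+w_iG_i$. The gradient of $V_D$ in the covariance $\Delta q_i$ is $A_i/2$. So the derivative of $V_D$ along the segment from $q$ to $\tilde q$ is
$$
-\frac12\sum_{i<k}w_i\operatorname{tr}\big(G_i(\tilde q_i-q_i)\big)=-\frac12\sum_{i<k}\operatorname{tr}\Big((G_i-G_{i-1})\int_{\zeta_i}^1(\tilde q-q)\Big)\le0.\qquad\square
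$$

### 3.3 One perturbation lemma

Fix a grid. Let $b$ consist of $d_j\times d_j$ matrices $0\preceq b_{j,0}\preceq\dots\preceq b_{j,k-1}$, and put $|b|=\sum_j\operatorname{tr}b_{j,k-1}$. Let $\Xi_j(\gamma)\in\mathbb R^{n_j\times d_j}$ have independent centered Gaussian rows with covariance $b_{j,\gamma\wedge\gamma'}$, built from independent increments on the tree. Let $Y_a(X)$ be independent centered Gaussian fields with kernels $\Gamma_a$. With $\pi_t$ a Poisson variable of mean $t$, consider
$$
H=\sum_{r\le\pi_t}D(\xi_r)+\sum_j\Big(\sqrt{n_j}\operatorname{tr}(\Xi_j(\gamma)^TX_j)-\frac{n_j}2\operatorname{tr}b_{j,k-1}\Big)+\sum_{a\le\log M}u_aY_a(X).
$$
Put $s=M^{2/5}$ and
$$
L(n,t,b,u)=\mathbb E\log\mathcal Z(H)-\sum_a(u_a-s)^2,\qquad L^*(n,t,b)=\max_uL(n,t,b,u).
$$
Write $L_0(n,t,b)$ for $\mathbb E\log\mathcal Z(H)$ at $u=0$. The function $\mathbb E\log\mathcal Z(H)$ is even and convex in each $u_a$. By Jensen's inequality it is at most $L_0+|u|^2/2$. Hence
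$$
L\le L_0+s^2\log M-\frac12\sum_a(u_a-2s)^2,\qquad0\le L^*-L_0\le s^2\log M=o(M).\tag{3.4}
$$
Also $\partial_tL=\mathbb E\log\langle e^{D(\xi)}\rangle$ for a fresh pattern, so $|\partial_tL|\le C$.

By (3.1) and Lemma 3.2(a), adding one pattern changes $\log Z$ by a variable bounded in $L^2$. The Efron–Stein inequality then bounds the variance of $\log Z$ in Theorem 3.1(a) by $CM$. Replacing $M$ patterns by $\pi_M$ changes its mean by $O(\sqrt M)$. Part (a) is therefore reduced to
$$
L^*(n,M,0)/M\to\mathcal G(D).\tag{3.5}
$$

Selecting a perturbation by a quadratic penalty is an idea of [15, 16]. The following version allows approximate maximizers, which is what the lower bound needs.

**Lemma 3.3.** Consider deterministic parameters, depending on $M$, with $n_j\le CM$, $t\le M$, $|b|\le M^{1/5}$ and $L(n,t,b,u)\ge L^*(n,t,b)-C$. Then every subsequential limit of the overlap array under $\mathbb E\langle\cdot\rangle$ has a path.

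*Proof.* By (3.4), $|u|^2=o(M)$. Also $|u_a|\ge s/2$ for large $M$, since otherwise replacing $u_a$ by $s$ would increase $L$ by at least $s^2/4$.

Take the patterns, the $Y_a$ and the root increments of the $\Xi_j$ as the root mark. The value $U_0$ in (C1) is Lipschitz in the standard Gaussian variables defining the last two, with squared constant at most $|u|^2+CM|b|$. Adding a pattern changes $U_0$ by a variable bounded in $L^2$. The Gaussian Poincaré inequality, the Poisson Poincaré inequality [13, Theorem 18.7] and (C1) give
$$
\operatorname{Var}\log\mathcal Z(H)\le C(1+t+M|b|+|u|^2)\le CM^{6/5}.
$$
The same bound holds at $u\pm\tau e_a$, where $\tau=M^{3/10}$.

Fix $a$ and put $c=2(u_a-s)$. Comparing $u$ with $u\pm\tau e_a$ gives $\mathbb E\log\langle e^{\pm\tau(Y_a-c)}\rangle\le\tau^2+C$. Both logarithms have standard deviation $O(\tau^2)$. By Jensen's inequality,
$$
\tau\,\mathbb E\langle|Y_a-c|\rangle\le\log2+\mathbb E\max_\pm\log\langle e^{\pm\tau(Y_a-c)}\rangle\le C\tau^2.
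$$
Thus $\mathbb E\langle|Y_a-c|\rangle=o(|u_a|)$. For $F$ as in (3.2), Gaussian integration by parts now gives
$$
\mathbb E\Big\langle F\Big(\sum_{l\le r}\Gamma_a(Q^{1l})-r\Gamma_a(Q^{1,r+1})\Big)\Big\rangle=\frac{\mathbb E\langle FY_a(X^1)\rangle}{u_a}=\frac c{u_a}\mathbb E\langle F\rangle+o(1).
$$
Eliminate $c/u_a$ using the case $r=1$, $F=1$, and recall that $Q^{11}=I$. In the limit this gives (3.2), so (S) applies. $\square$

## 4 An entropy bound for linear fields

Fix an eligible path $q$ and use its grid. Put
$$
\mathcal S(b)=\sum_jn_j\Big\{S_\theta(q_j)-\frac12\sum_{i<k}w_i\operatorname{tr}(q_{j,i}b_{j,i})\Big\}.
$$
The next estimate corresponds to [17, (4.1)]. Comparing spherical spins with Gaussian ones through a multiplier is standard [27, 3], and [4] explains the convex duality behind such bounds. We need only an inequality, so we can write down the multiplier instead of optimizing it.

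**Lemma 4.1.** There is a constant $C$ such that, for large $M$ and all $b$,
$$
L_0(n,0,b)\le\mathcal S(b)+C(\log M+|b|).
$$

*Proof.* The recursion in (C1) is additive over blocks, so consider one block. Put $b_{-1}=0$, $b_k=b_{k-1}$ and
$$
\Lambda_i=K_0^{-1}+\sum_{r=1}^i\zeta_r\Delta b_r,\qquad\Pi=\Theta^{-1}-\Lambda_k.
$$
Replace $\sqrt nX$ by a standard Gaussian $n\times d$ matrix $Y$, with energy $\operatorname{tr}(\Xi^TY)+\frac12\operatorname{tr}(Y\Pi Y^T)$. Its first column is a mark at depth $m$, and its other columns are integrated at the leaves. The rows are independent, so the mean value of the recursion is $n\Psi$, where $\Psi$ is the value for one row.

*Comparison.* Gram–Schmidt gives $Y=\sqrt nXT$, where $T$ is upper triangular and independent of $X$. The entries of $\sqrt nT$ are independent, with chi laws on the diagonal and normal laws above it. For large $n$, the law of each such entry of $T$ dominates $n^{-1}$ times the uniform law on the interval of radius $1/n$ about the corresponding entry of $I$.

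Passing to these uniform laws costs $O(\log n)$ and makes the quadratic energy $\frac n2\operatorname{tr}\Pi+O(1+|b|)$. The remaining energy is linear in $T$, and the recursion preserves convexity. Jensen's inequality therefore replaces the inner entries of $T$, and then $T_{11}$, by their means. Hence
$$
L_0(n,0,b)\le n\Psi-\frac n2\operatorname{tr}(\Pi+b_{k-1})+C(\log n+|b|).\tag{4.1}
$$

*The value for one row.* After absorbing the Gaussian densities, a row $\sigma$ in the field $z$ has energy $z\cdot\sigma-\frac12\sigma^T\Lambda_k\sigma$. A Gaussian integral equals the maximum of its integrand times a determinant factor. By backward induction, the value at level $i$ is therefore a constant plus
$$
\max\{z\cdot\sigma-\tfrac12\sigma^T\Lambda_i\sigma\},
$$
where the maximum is over the $F_i$-component of $\sigma$. All the integrals converge because $\Lambda_i\succ0$.

The inner spin coordinates contribute $-\frac12\log\det_{k-1}\Lambda_{k-1}$ to the constant. The Hessian in $z$ at level $i$ is $(\Lambda_i|_{F_i})^{-1}$, so the $i$th field increment contributes $(2\zeta_i)^{-1}\log(\det_i\Lambda_i/\det_i\Lambda_{i-1})$. At level $m$, the coordinate $\sigma_1$ then has curvature equal to the Schur complement $\det\Lambda_{m-1}/\det_m\Lambda_{m-1}$. It contributes $-(2\theta)^{-1}\log(\theta\det\Lambda_{m-1}/\det_m\Lambda_{m-1})$. Altogether,
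$$
2\Psi=\operatorname{tr}(K_0b_0)+\sum_{i=1}^k\frac1{\zeta_i}\log\frac{\det_i\Lambda_i}{\det_{i-1}\Lambda_{i-1}}-\frac{\log\theta}\theta.
$$

*The inequality.* Put $l_i=\log(\det_i\Lambda_i\det_iK_i)$. By (2.3),
$$
2\Psi-2S_\theta(q)=\operatorname{tr}(K_0b_0-\Lambda_0q_0)+\sum_{i=1}^k\frac{l_i-l_{i-1}}{\zeta_i}.
$$
We have $l_i\le\operatorname{tr}(\Lambda_iK_i)-\dim F_i$, with equality at $i=0$ and $i=k$. Every other $l_i$ has the positive coefficient $\zeta_i^{-1}-\zeta_{i+1}^{-1}$. Since $\Lambda_iK_i-\Lambda_{i-1}K_{i-1}=\zeta_i(\Delta b_iK_{i-1}-\Lambda_i\Delta q_i)$, we obtain
$$
\begin{aligned}
2\Psi-2S_\theta(q)&\le\operatorname{tr}\Theta^{-1}+\operatorname{tr}(K_0b_0)+\sum_{i=1}^k\operatorname{tr}(\Delta b_iK_{i-1})-\sum_{i=0}^k\operatorname{tr}(\Lambda_i\Delta q_i)\\
&=\operatorname{tr}\Pi+\sum_{i<k}\operatorname{tr}\big(\Delta b_i(K_i+\zeta_iq_i)\big)\\
&=\operatorname{tr}(\Pi+b_{k-1})-\sum_{i<k}w_i\operatorname{tr}(q_ib_i).
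\end{aligned}
$$
The two equalities are summations by parts, using $K_{i-1}+\zeta_iq_{i-1}=K_i+\zeta_iq_i=I-\int_{\zeta_i}^1q$. Substitution in (4.1) proves the lemma. $\square$

## 5 The Gaussian upper bound

Keep the eligible path $q$. Suppose that, for some $\delta>0$ and along a subsequence,
$$
L^*(n,M,0)/M\ge\sum_jp_jS_\theta(q_j)+V_D(q)+3\delta.
$$
For $0\le t\le M$ and all $b$ and $u$, consider the continuous function
$$
\mathcal A(t,b,u)=L(n,t,b,u)-\mathcal S(b)-t(V_D(q)+\delta)-M^{9/10}|b|.
$$
Lemma 4.1, (3.4) and the bound on $\partial_tL$ give
$$
\mathcal A\le Ct+o(M)-\tfrac12M^{9/10}|b|-\tfrac12\sum_a(u_a-2s)^2.
$$
So $\mathcal A$ attains its maximum, which by assumption is at least $\delta M$ for large $M$. At a maximizer, $t>0$ and $|b|\le CM^{1/10}$. By Lemma 3.3, the overlap arrays at the maximizers converge along a further subsequence to an array with some path $\tilde q$.

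Increase $\Delta b_{j,i}$ in the direction $vv^T$. The right derivative of $\mathcal A$ is nonpositive, so Gaussian integration by parts gives
$$
\mathbb E\big\langle v^TQ_j^{12}v\,\mathbf 1\{\gamma^1\wedge\gamma^2\ge i\}\big\rangle\ge\int_{\zeta_i}^1v^Tq_jv-o(1).
$$
By (C2), the event has probability $1-\zeta_i$. For every real $c$, the left side is therefore at most $c(1-\zeta_i)+\mathbb E\langle(v^TQ_j^{12}v-c)_+\rangle$. With $c=v^T\tilde q_j(\zeta_i)v$, this bound tends to $\int_{\zeta_i}^1v^T\tilde q_jv$. Lemma 3.2(c) yields $V_D(\tilde q)\le V_D(q)$.

Since $t>0$, the left derivative of $\mathcal A$ in $t$ is nonnegative. This means $\mathbb E\log\langle e^{D(\xi)}\rangle\ge V_D(q)+\delta$. Lemma 3.2(b) gives $V_D(\tilde q)\ge V_D(q)+\delta$, a contradiction. Hence $\limsup L^*(n,M,0)/M\le\mathcal G(D)$. Since $L^*(n,M,0)\ge-CM$, this also shows that $\mathcal G(D)$ is finite.

## 6 The Gaussian lower bound by slicing

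For $0<\varepsilon<1$, define
$$
\varrho(z)=\varepsilon^{-1/2}\exp\Big(-\frac{(1-\varepsilon)z^2}{2\varepsilon}\Big),\qquad D_j^\varepsilon(\xi)=\frac1\theta\log\varrho(\xi^{(j)}_1)+\sum_{\ell=2}^{d_j}\log\varrho(\xi^{(j)}_\ell).
$$
Each $D_j^\varepsilon$ is admissible.

### 6.1 A slice is dominated by a pattern

Fix integers $r_j\ge0$, and let $W_j$ be independent standard Gaussian $n_j\times r_j$ matrices. Let $\mu^W$ be the uniform law on frames with $W_j^TX_j=0$ for all $j$. Define $\mu^W_{\rm out}$, $\mu_{\rm in}^W$ and $Z^W$ from $\mu^W$ as in Section 2.2. Let $H^\varepsilon$ be the total energy of fresh patterns, of which $r_j$ have potential $D_j^\varepsilon$ for each $j$.

**Lemma 6.1 (Slicing).** For every continuous function $H$ on frames,
$$
\mathbb E\log Z^W(H)\le\mathbb E\log Z(H+H^\varepsilon)+o(1)
$$
as $\min_jn_j\to\infty$. The error does not depend on $H$.

*Proof.* Write $W=\sqrt{1-\varepsilon}\,W'+\sqrt\varepsilon\,W''$, where $W'$ and $W''$ are independent copies of $W$. The columns of $W'_j$ will be the fresh patterns in block $j$.

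Let $\omega(W)$ be $\prod_j\det(W_j^TW_j)^{-d_j/2}$ divided by its mean. Let $\varrho(X)$ be the product of $\varrho$ over all entries of the matrices $X_j^TW_j'$. Define $\omega_1(W)$ and $\varrho_1(x)$ in the same way with every $d_j$ replaced by $1$. Then $e^{H^\varepsilon}=\varrho_1^{1/\theta-1}\varrho$. We claim that
$$
\mathbb E[\omega\,\mu^W\mid W']=\varrho\,\mu,\qquad\mathbb E[\omega_1\,\mu_{\rm out}^W\mid W']=\varrho_1\,\mu_{\rm out}.\tag{6.1}
$$

It suffices to prove the first identity for one block. It follows from a change of sampling order of Blaschke–Petkantschin type. Consider two ways to draw a pair $(W,X)$:

- draw $W$ from the Gaussian law weighted by $\omega$, and then $X$ from $\mu^W$;
- draw $X$ from $\mu$, and then the columns of $W$ as independent standard Gaussian vectors in $X^\perp$.

Both laws are $O(n)$-invariant and supported on $\{W^TX=0\}$, where the orbits are indexed by $S=W^TW$. The Wishart density with $n$ degrees of freedom is proportional to $(\det S)^{(n-r-1)/2}e^{-\operatorname{tr}S/2}$. So under both laws $S$ is Wishart with $n-d$ degrees of freedom, and the two laws agree.

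Now integrate, under both laws, a function of $X$ times the density of the law of $W$ given $W'$ relative to the standard Gaussian law. The first order of sampling gives the left side of (6.1). For the second, use an orthonormal basis that begins with the columns of $X$. The density is a product of one-dimensional ratios of $N(\sqrt{1-\varepsilon}\,z,\varepsilon)$ to $N(0,1)$, where $z$ is the corresponding entry of $W'$. The factors along $X^\perp$ integrate to one. Those along $X$ are evaluated at zero, where they equal $\varrho(z)$. This proves (6.1).

Put $\psi(x)=\varrho_1(x)^{-1}\int\varrho\,e^Hd\mu_{\rm in}$, which does not depend on $W''$. Hölder's inequality and (6.1) give
$$
\begin{aligned}
\mathbb E\big[\omega_1^{1-\theta}\omega^\theta Z^W(H)^\theta\bigm|W'\big]
&=\mathbb E\Big[\int(\omega_1\psi^\theta)^{1-\theta}\Big(\omega\,\psi^{\theta-1}\!\int e^Hd\mu_{\rm in}^W\Big)^\theta d\mu_{\rm out}^W\Bigm|W'\Big]\\
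&\le\Big(\int\varrho_1\psi^\theta d\mu_{\rm out}\Big)^{1-\theta}\Big(\int\psi^{\theta-1}\varrho\,e^Hd\mu\Big)^\theta.
\end{aligned}
$$
Both integrals in the last line equal $Z(H+H^\varepsilon)^\theta$. Taking logarithms and applying Jensen's inequality proves the lemma with error $-\mathbb E\log\omega-(\theta^{-1}-1)\mathbb E\log\omega_1$. This error tends to zero, because $\det(W_j^TW_j)$ is a product of $r_j$ independent chi-square variables whose degrees of freedom tend to infinity. $\square$

### 6.2 The value of that pattern is minus the entropy

For a pinned path $q$, put $q^\varepsilon=(1-\varepsilon)q+\varepsilon q^0$.

**Lemma 6.2.** If $q$ is a pinned step path, then $q^\varepsilon$ is eligible and $V_{D_j^\varepsilon}(q)=-S_\theta(q_j^\varepsilon)$.

*Proof.* Drop $j$. The matrices attached to $q^\varepsilon$ are $K_i^\varepsilon=(1-\varepsilon)K_i+\varepsilon K_i^0$, so $q^\varepsilon$ is eligible. Put $T_i=K_i+\frac\varepsilon{1-\varepsilon}\Theta$. Then
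$$
-2D^\varepsilon(z)=z^TT_k^{-1}z+(\theta^{-1}+d-1)\log\varepsilon.
$$
Since $T_{i-1}=T_i+\zeta_i\Delta q_i$, Gaussian convolution gives
$$
\mathbb E\,e^{-\frac{\zeta_i}2(z+z_i)^TT_i^{-1}(z+z_i)}=\Big(\frac{\det T_i}{\det T_{i-1}}\Big)^{1/2}e^{-\frac{\zeta_i}2z^TT_{i-1}^{-1}z}.
$$
Consequently
$$
-2V_{D^\varepsilon}(q)=\operatorname{tr}(T_0^{-1}q_0)+\sum_{i=1}^k\frac1{\zeta_i}\log\frac{\det T_{i-1}}{\det T_i}+(\theta^{-1}+d-1)\log\varepsilon.
$$
The trace equals $\operatorname{tr}((K_0^\varepsilon)^{-1}q_0^\varepsilon)$. The ratio $\det((1-\varepsilon)T_i)/\det_iK_i^\varepsilon$ is $1$ for $i<m$, $\varepsilon\theta$ for $m\le i<k$, and $\varepsilon^d\theta$ for $i=k$. Its two jumps contribute $-\theta^{-1}\log(\varepsilon\theta)-(d-1)\log\varepsilon$ to the sum. The terms in $\log\varepsilon$ cancel, and what remains is (2.3) for $q^\varepsilon$. $\square$

### 6.3 Telescoping

Fix $\delta>0$. By Lemma 3.2(b), choose $\varepsilon$ so that $|V_D(q^\varepsilon)-V_D(q)|\le\delta$ for all pinned paths. Lemma 6.2 and (2.4) give
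$$
V_D(q)-\sum_jp_jV_{D_j^\varepsilon}(q)\ge\mathcal G(D)-\delta\tag{6.2}
$$
for pinned step paths. By continuity, (6.2) holds for all pinned paths. Next choose an integer $\ell\ge1$ with $\sum_j\sup|V_{D_j^\varepsilon}|\le\ell\delta$. Use the grid $\{0,\theta,1\}$, and omit the argument $b=0$.

Suppose that $L^*(n,M)\le M(\mathcal G(D)-4\delta)$ along a subsequence. Let $n(t)=(\lfloor n_jt/M\rfloor)_j$, and let $t$ run through the values $M,M-\ell,M-2\ell,\dots$ that are at least $\sqrt M$. The perturbation scale $s$ is the same at all these points. At the last point, $L^*(n(t),t)=o(M)$. Hence, for large $M$, some step satisfies
$$
L^*(n',t+\ell)-L^*(n'-r,t)\le\ell(\mathcal G(D)-3\delta),\tag{6.3}
$$
where $n'=n(t+\ell)$ and $r=n'-n(t)$. All $n_j'$ tend to infinity. Pass to a subsequence on which $r$ is constant. Then $|r_j-p_j\ell|\le1$.

Let $u$ maximize $L(n'-r,t,\cdot)$, and let $\langle\cdot\rangle$ be the Gibbs measure at $(n',t,u)$. The law of the Hamiltonian is determined by the overlaps $X^TX'$. Its restriction to an independent slice $\{W_j^TX_j=0\}$ therefore has the law of the Hamiltonian at $(n'-r,t,u)$. Lemma 6.1 and (3.1) yield
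$$
L(n'-r,t,u)\le L(n',t,u)+\mathbb E\log\langle e^{H^\varepsilon}\rangle+o(1).\tag{6.4}
$$
The expectation is bounded, by Lemma 3.2(a). The bound on $\partial_tL$, then (6.3), then (6.4) give
$$
L^*(n',t)\le L^*(n',t+\ell)+C\le L(n'-r,t,u)+C'\le L(n',t,u)+C''.
$$
So Lemma 3.3 applies to $\langle\cdot\rangle$. Along a further subsequence, its overlap array converges to an array with some path $\tilde q$.

By (C2), two replicas have the same leaf, and hence the same first columns, with probability $1-\theta$. Thus the first diagonal entry of $\tilde q_j$ equals $1$ on a set of measure at least $1-\theta$. Since $\tilde q_j$ is nondecreasing and at most $I$, the path is pinned.

By (6.4), the left side of (6.3) is at least
$$
L(n',t+\ell,u)-L(n'-r,t,u)\ge\mathbb E\log\Big\langle\exp\sum_{l\le\pi_\ell}D(\xi_l)\Big\rangle-\mathbb E\log\langle e^{H^\varepsilon}\rangle-o(1),
$$
where all the patterns shown are fresh. Given $\pi_\ell$, the first term is $O(\pi_\ell)$. Lemma 3.2(b) and dominated convergence show that the right side tends to
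$$
\ell V_D(\tilde q)-\sum_jr_jV_{D_j^\varepsilon}(\tilde q).
$$
By (6.2) and the choice of $\ell$, this is at least $\ell(\mathcal G(D)-2\delta)$, which contradicts (6.3). We have proved (3.5), and with it Theorem 3.1(a).

## 7 Soft constraints

We prove Theorem 3.1(b). Let $H$ be its Hamiltonian. For $0\le t_\ell\le\beta+1$, put
$$
D_t=D-t\cdot\phi,\qquad H_t=\sum_rD_t(\xi_r)+Mt\cdot c,\qquad\Upsilon(t)=t\cdot c+\mathcal G(D_t).
$$
The $D_t$ are admissible with a common constant, and $M^{-1}\log Z(H_t)\to\Upsilon(t)$ by part (a). Since $H\le H_t$ when all $t_\ell\le\beta$, the upper bound follows.

Write $V_{D_t}(q)=\mathbb E\log\langle e^{D_t}\rangle$ using the measure (3.3), and let $\langle\cdot\rangle_t$ be that measure tilted by $e^{D_t}$. Concavity of $\log^2(e+\cdot)$ gives
$$
\mathbb E\langle|\xi|^4\rangle_t\le16\,\mathbb E\log^2\Big(e+\frac{e^C\langle e^{|\xi|^2/4}\rangle}{\langle e^{D_t}\rangle}\Big)\le C',
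$$
where the last step uses the bound of Lemma 3.2(a). The first two $t$-derivatives of $V_{D_t}(q)$ are expected tilted means and covariances of $-\phi$. They are therefore bounded uniformly in $q$ and $t$. Taking the infimum in (2.4), we find that $\Upsilon$ is Lipschitz and that $\Upsilon(t)-C|t|^2$ is concave.

Fix small $\tau,\eta>0$, and let $t$ minimize $\Upsilon$ over $\tau\le t_\ell\le\beta$. By this concavity there is a vector $v$ such that
$$
\Upsilon(t+z)\le\Upsilon(t)-z\cdot v+C|z|^2
$$
for small $z$. Minimality forces $t_\ell=\beta$ if $v_\ell>0$, and $t_\ell=\tau$ if $v_\ell<0$.

Put $\Delta_\ell=\bar\phi_\ell-c_\ell$. On the set $\{\pm(\Delta_\ell-v_\ell)>\eta\}$, for $\sigma>0$, we have
$$
H_t\le H_{t\mp\sigma e_\ell}-M\sigma(\eta\pm v_\ell).
$$
The pressure of $H_t$ restricted to this set is thus asymptotically at most $\Upsilon(t)-\sigma\eta+C\sigma^2$. This is less than $\Upsilon(t)$ for small $\sigma$. Since $Z^\theta$ is subadditive under splitting of the domain, the restriction of $H_t$ to $\{|\Delta-v|_\infty\le\eta\}$ has limiting pressure $\Upsilon(t)$.

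On that set, consider $H-H_t=M\sum_\ell\big(t_\ell\Delta_\ell-\beta(\Delta_\ell)_+\big)$. A term with $\Delta_\ell>\eta$ vanishes. A term with $\Delta_\ell<-\eta$ equals $\tau\Delta_\ell\ge-C\tau$, because $\phi_\ell$ is bounded below. Every other term is at least $-\beta\eta$. So the pressure of $H$ is asymptotically at least $\Upsilon(t)-C(\tau+\eta)$. Letting $\tau,\eta\downarrow0$ completes the proof of Theorem 3.1. $\square$

## 8 From Gaussian frames to Haar shells

For every $\varepsilon>0$ there is a bounded Lipschitz $f_\varepsilon$ with $|f(z)-f_\varepsilon(z)|\le\varepsilon(1+z^2)$. Hence, for each $C$, there is a modulus of continuity $\Omega$, independent of $M$, such that
$$
|\bar f(y)-\bar f(y')|\le\Omega(|y-y'|/\sqrt M)\qquad\text{when }|y|,|y'|\le C\sqrt M.\tag{8.1}
$$
In particular, the bounded functions $P_M$ are equicontinuous on compact sets.

Realize the $E_j$ by a Haar element of $SO(M)$. For Lipschitz $f$, the variable $P_M(a)$ is $\operatorname{Lip}(f)\sqrt{s_a}$-Lipschitz in this element for the Hilbert–Schmidt distance. A $1$-Lipschitz function on $SO(M)$ has variance $O(1/M)$ [2, Theorem 4.4.27]. By approximation, $P_M(a)-\mathbb EP_M(a)\to0$ in probability for every $f\in C_b(\mathbb R)$.

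Every subsequence therefore has a further subsequence along which $P_M$ converges in probability, uniformly on compact sets, to a deterministic continuous $P_\infty$. We work along such a subsequence and identify $P_\infty$. Until Section 8.4, we assume that $|p|<1$ and that $a$ is positive and ordered as in Section 2.4.

### 8.1 Two properties of weighted shells

For $y\in E=\bigoplus_jE_j$, let $b_j(y)$ be the squared norm of its $E_j$-component, divided by $M$. Put $\Phi=H_p+P_\infty$, with value $-\infty$ when a coordinate vanishes. Polar coordinates and Stirling's formula give
$$
\frac1M\log\int_{\{y\in E:\,b(y)\in\mathcal O\}}e^{M\bar f(y)+M\psi(b(y))}dy\to\sup_{\mathcal O}(\Phi+\psi)\tag{8.2}
$$
in probability, for nonempty bounded open $\mathcal O\subset(0,\infty)^h$ and continuous $\psi$ on $[0,\infty)^h$. We call $\{y\in E:|b(y)-b|_\infty<\delta\}$ the *$\delta$-shell at $b$*, and $e^{M\bar f(y)}dy$ the *weight*. Define
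$$
\mathcal D(b)=\Big|\sum_jb_j-s_a\Big|+\sum_{i=1}^{h-1}\Big(\sum_{j>i}(b_j-a_j)\Big)_+.
$$
The next statement is [17, Lemma 8.1]. We keep its transfer of weight through random subspaces, and combine it with the classical two-point transfers of majorization theory [11].

**Lemma 8.1.** If $b\in[0,\infty)^h$ and $\mathcal D(b)=0$, then $\Phi(b)\le\Phi(a)$.

*Proof.* Among the maximizers of $\Phi$ on the compact set $\{\mathcal D=0\}$, choose $b$ with the largest value of $\sum_jjb_j$. Its coordinates are positive. Suppose that $b\ne a$, and let $j$ be the first index with $b_j<a_j$. The initial sums of $b-a$ are nonnegative, so $b_i>a_i$ for some $i<j$. The initial sums ending at $i,\dots,j-1$ are then strictly positive. Moreover,
$$
b_i/p_i>a_i/p_i\ge a_j/p_j>b_j/p_j.
$$
For small $\varepsilon>0$, the point $b'=b+\varepsilon(b_i/p_i-b_j/p_j)(e_j-e_i)$ thus satisfies $\mathcal D(b')=0$ and has a larger value of $\sum_jjb_j$. We reach a contradiction by showing that $\Phi(b')\ge\Phi(b)$.

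Exchange uniformly random subspaces of $E_i$ and $E_j$, both of dimension $\lfloor\varepsilon M\rfloor$. The result is again a Haar family, with the same dimensions and the same sum $E$. Each fixed $y$ in the old $\delta$-shell at $b$ lies in the new $C\delta$-shell at $b'$ with probability $1-o(1)$, uniformly in $y$. By Fubini's theorem and Markov's inequality, with high probability the new shell has at least half the weight of the old one. Apply (8.2) to both families and let $\delta\downarrow0$. $\square$

**Lemma 8.2.** Let $\langle\cdot\rangle$ be the normalized weight on the $\delta$-shell at $a$, where $\delta\le1$. Then $\mathbb E\langle M^{-1}\sum_ry_r^4\rangle\le C_0$, with $C_0$ independent of $M\ge2$ and $\delta$.

*Proof.* Here $y_1,y_2$ are the first two coordinates of $y$. Let $\langle\cdot\rangle'$ be the measure obtained by deleting $f(y_1)+f(y_2)$ from the exponent. The density of either measure with respect to the other is at most $K=e^{4\|f\|_\infty}$. Under $\mathbb E\langle\cdot\rangle'$ the law of $(y_1,y_2)$ is rotation invariant, because the subspaces are Haar. Hence
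$$
\mathbb E\langle y_1^4\rangle\le K\,\mathbb E\langle y_1^4\rangle'=3K\,\mathbb E\langle y_1^2y_2^2\rangle'\le3K^2\,\mathbb E\langle y_1^2y_2^2\rangle\le\frac{3K^2\,\mathbb E\langle|y|^4\rangle}{M(M-1)}.
$$
The last step uses exchangeability of the coordinates. Finally, $|y|^2\le M(s_a+h)$ on the shell. $\square$

### 8.2 The coefficient integral

Let $G=(G_1,\dots,G_h)$ have independent $N(0,1/M)$ entries, with $G_j$ of size $M\times n_j$. Realize the Haar family so that $E_1\oplus\dots\oplus E_i$ is the column span of $(G_1,\dots,G_i)$. With high probability, all singular values of $G$ lie within $o(1)$ of $[1-\sqrt{|p|},1+\sqrt{|p|}]$ [7, Theorem II.13]. By Gram–Schmidt, $\det G^TG$ is a product of independent variables $\chi^2_{M-r}/M$ over $0\le r<\sum_jn_j$. Thus the Jacobian of $x\mapsto Gx$ is $e^{MJ_p+o(M)}$ in probability.

Let $x_j$ and the witnesses $z_{i,j}$, for $j\le i<h$, range over the ball of radius $\kappa\sqrt M$ in $\mathbb R^{n_j}$. Give $x$ Lebesgue measure, and give $z$ the uniform probability law $P$. Put $y=Gx$ and $u_i=\sum_{j\le i}G_jz_{i,j}$. Apply the tests (2.5) to the coordinates of these vectors, and define
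$$
\mathcal B_M=\frac1M\log\int\Big[\int\exp\frac M\theta\Big\{\bar f(y)-\lambda\sum_\ell(\bar\phi_\ell-c_\ell)_+\Big\}P(dz)\Big]^\theta dx.
$$

**Lemma 8.3.** $\mathcal B_M\to\mathcal B(\kappa,\lambda,B,\theta)$ in probability.

*Proof.* Normalizing $dx$ to a probability law extracts the term $\sum_jp_j\log(\kappa\sqrt{2\pi e/p_j})+o(1)$. By Gram–Schmidt, write
$$
(x_j,z_{j,j},\dots,z_{h-1,j})=\sqrt M\,X_jR_j.
$$
The frame $X$ is uniform, and it and the columns of the $R_j$ are mutually independent. The $\ell$th column of $R_j$ has density $e^{o(M)}(R_{j,\ell\ell}/\kappa)^{n_j-\ell}$ on a half-ball of radius $\kappa$ in $\mathbb R^\ell$. The outer variables are the first columns of the $X_j$ and the numbers $R_{j,11}$.

The rows of $\sqrt MG$ are patterns. For fixed $R$, the exponent is therefore the Hamiltonian of Theorem 3.1(b), with $D=f(y)/\theta$ and $\beta=\lambda/\theta$. The corresponding $M^{-1}\log Z^\theta$ tends to the second line of (2.6).

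Partition each half-ball by a cubic mesh of size $\eta$. On the event $\|G\|\le3$, the exponent varies by at most $Mo_\eta(1)$ over a product of cells, by (8.1). The full integral is at least the largest of its restrictions to these products. By subadditivity of the $\theta$th power, it is at most their sum. The probability of a cell has exponential rate $\sup p_j\log(R_{j,\ell\ell}/\kappa)$, the supremum being over the cell. This probability is raised to the power $\theta$ exactly when $\ell\ge2$. Letting $M\to\infty$ and then $\eta\downarrow0$ gives (2.6). $\square$

### 8.3 Identification of the limit

*Upper bound.* Since $u_i\in E_1\oplus\dots\oplus E_i$, we have $|y-u_i|^2/M\ge\sum_{j>i}b_j(y)$. Also $\min\{y_r^2,B\}\le y_r^2$. So $\sum_\ell(\bar\phi_\ell-c_\ell)_+\ge\mathcal D(b(y))$ for every choice of witnesses. Changing variables from $x$ to $y$ and using (8.2), we get
$$
J_p+\mathcal B\le\sup_{b\in[0,C]^h}\{\Phi(b)-\lambda\mathcal D(b)\},\tag{8.3}
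$$
where $C$ does not depend on $\lambda$, $B$ or $\theta$. By compactness and Lemma 8.1, the right side tends to $\Phi(a)$ as $\lambda\to\infty$.

*Lower bound.* By Lemma 8.2 and Markov's inequality, with probability at least $1/2$ the vectors with $M^{-1}\sum_ry_r^4\le4C_0$ carry half the weight of the $\delta$-shell at $a$. For such a vector, truncating $y_r^2$ at $B$ lowers the row average by at most $4C_0/B$.

Let $\kappa>\sqrt{s_a}/(1-\sqrt{|p|})$ and let $\delta$ be small. With high probability, every $y$ in the shell and its projections onto the spaces $E_1\oplus\dots\oplus E_i$ have coefficient vectors of norm at most $(\kappa-\delta)\sqrt M$. Restrict $z_{i,j}$ to the ball of radius $\delta\sqrt M$ about the $j$th coefficient block of the $i$th projection. These restrictions have joint probability at least $(\delta/\kappa)^{hM}$. Under them, the vectors selected above satisfy $\sum_\ell(\bar\phi_\ell-c_\ell)_+\le C(\delta+1/B)$. The limits in (8.2) and Lemma 8.3 are deterministic, so
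$$
J_p+\mathcal B\ge\Phi(a)-C\lambda(\delta+1/B)-\theta h\log(\kappa/\delta).\tag{8.4}
$$

The powered inner integral in $\mathcal B_M$ is an $L^{1/\theta}(P)$ norm, so $\mathcal B_M$ increases as $\theta\downarrow0$. It also increases with $B$ and decreases with $\lambda$. By Lemma 8.3 the same holds for $\mathcal B$, and hence the successive limits in (2.7) exist. In (8.4), let $\theta\downarrow0$, then $\delta\downarrow0$, then $B\to\infty$. Together with (8.3), this shows that the triple limit equals $\Phi(a)-J_p$.

Thus $P_\infty(a)$ equals the right side of (2.7), which does not depend on the subsequence. Continuity determines $P_\infty$ where some $a_j$ vanishes. This proves Theorem 2.1 for $|p|<1$.

### 8.4 Full output dimension

Let $|p|=1$. Choose independent uniform subspaces $E_j'\subset E_j$ of dimension $\lfloor(1-\eta)n_j\rfloor$, and let $P_M'$ be their angular pressure. Averaging $\sigma_{E_j',Ma_j}$ over $E_j'$ gives $\sigma_{E_j,Ma_j}$. So $\mathbb EP_M'(a)\le\mathbb EP_M(a)$ by Jensen's inequality.

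Conversely, consider the configurations in which every $y_j$ keeps at least a fraction $1-2\eta$ of its squared norm when projected onto $E_j'$. Each fixed configuration has this property with probability $1-o(1)$, uniformly. Hence, with high probability, these configurations carry half of the integral defining $P_M(a)$. Projecting and restoring the norms moves them by at most $C\sqrt{\eta M}$, and maps the uniform laws to the uniform laws. By (8.1),
$$
\mathbb EP_M'(a)\le\mathbb EP_M(a)\le\mathbb EP_M'(a)+\Omega(C\sqrt\eta)+o(1).
$$
Therefore $P_\infty(a)=\lim_{\eta\downarrow0}P^f_{(1-\eta)p}(a)$, which completes the proof of Theorem 2.1. $\square$

## 9 Radial integration and proof of the main theorem

By invariance, we may take the left and right singular vectors to be Haar and independent of the singular values. Suppose first that the singular values are deterministic and satisfy (2.2).

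To construct an $\varepsilon$-approximation, cut $[0,\infty)$ into intervals of length at most $\varepsilon$ whose positive endpoints are not atoms of $\nu$. Keep the finitely many intervals of positive $\nu$-mass. Their closures cover $\operatorname{supp}\nu$. Move each singular value to the midpoint of a nearest kept interval. By (2.2), the displacement is at most $\varepsilon+o(1)$, and the multiplicities have positive limiting proportions.

Now take any $\varepsilon$-approximation, and let $A_N'$ be the resulting matrix with the same singular vectors. Under $\sigma_N$, let $\rho_i$ be the fraction of squared norm in the $i$th right singular space, including the kernel when $\alpha<1$. These fractions have the Dirichlet law whose parameters are half the dimensions. The directions in these spaces are uniform, and independent of each other and of $\rho$. Hence
$$
F_N(A_N',f)=\frac1N\log\mathbb E_\rho\exp\Big\{MP_M\big((Ns_j^2\rho_j/M)_j\big)\Big\}.
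$$
By Stirling's formula, the Dirichlet density has exponential rate $\frac12\sum_iv_i\log(\rho_i/v_i)$. The uniform convergence in Theorem 2.1 and Laplace's method show that $F_N(A_N',f)$ converges in probability to (2.1).

By (8.1), $|F_N(A_N,f)-F_N(A_N',f)|\le C\,\Omega(C\varepsilon)$ for $\varepsilon\le1$ and large $N$. The values (2.1) are therefore Cauchy as $\varepsilon\downarrow0$, whichever approximations are chosen, and $F_N(A_N,f)$ converges in probability to their limit. The data $(s_j,p_j)$ constructed above depend only on $\alpha$, $\nu$ and the intervals. So the limit depends only on $\alpha$, $\nu$ and $f$.

For random singular values, every subsequence has a further subsequence along which (2.2) holds almost surely. Conditioning on the singular values and using bounded convergence gives convergence in probability along it. Convergence therefore holds along the whole sequence. Finally, $|F_N|\le\alpha\|f\|_\infty$ gives convergence in mean. This proves Theorem 2.2. $\square$
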